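# Limits of Online Learning for Traffic Navigation with Multiple Origins and Destinations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model of Gollapudi, Kollias, Maheshwari and Wu (2023), in which a platform routes indivisible travelers for $T$ steps while learning linear cost functions on the edges $E$ of a network. They state a regret bound of $O(|E|\sqrt T\log T)$ for every network and every mixture of the social cost with Rosenthal's potential. We show that no algorithm has this guarantee when the potential has positive weight, and we characterize the instances on which it is attainable. For a fixed positive weight, bounded capacities and bounded mean travel times, instances fall into three classes. Up to logarithms, and for $T\ge|E|$, the worst-case regrets in these classes are $|E|\sqrt T$, $|E|^{4/3}T^{2/3}$ and $|E|T$. A pattern of origin-destination (o-d) pairs stays in the first class on all networks if and only if the pairs share an origin or share a destination. Every other pattern attains both of the worse rates with capacities at most two. For those patterns and capacities at most $d$, the best factor within which the minimum potential can be learned on all networks is exactly $2d/(d+1)$. Finally, a two-way network with capacities at least two stays in the first class for all demands if and only if it is a forest.

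**Keywords:** Online learning, Congestion games, Traffic networks, Regret lower bounds, Partial monitoring

## 1. Introduction

A navigation platform measures the travel time of a road only at the load that it sends there. This suffices to evaluate the social cost of a routing. The potential of Rosenthal (1973), whose minimizers are equilibria, also contains the travel times at all smaller loads, which nobody experienced. Gollapudi et al. (2023) introduced an online model in which the platform minimizes a mixture of these two objectives, and they single out the mismatch between objective and feedback as a feature of the problem. Their Theorem 6 states that the regret is nevertheless $O(|E|\sqrt T\log T)$ on every network. *When can a platform really learn to minimize the potential as fast as it learns to minimize the social cost?*

The answer depends on one property of optimal routings. We say that an edge *jumps* if, for some costs, one optimal routing leaves it empty while another sends at least two travelers through it. An instance is *gradual* if no edge jumps. It is *rigid* if some edge jumps and has only two feasible loads, and it is *abrupt* otherwise. Suppose that the potential has a fixed positive weight, and that capacities and mean travel times are bounded. Theorems 7 and 8 give the following rates.

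| Class | Regret of each instance, as $T$ grows | Worst case over the class, for $T\ge\lvert E\rvert$ |
|---|---|---|
| Gradual | $\tilde O(\sqrt T)$ | $\tilde\Theta(\lvert E\rvert\sqrt T)$ |
| Abrupt | $\tilde\Theta(T^{2/3})$ | $\tilde\Theta(\lvert E\rvert^{4/3}T^{2/3})$ |
| Rigid | $\Theta(T)$ | $\Theta(\lvert E\rvert T)$ |

We then locate these classes among networks. If all travelers share an origin, or all share a destination, every instance is gradual. Every other o-d pattern attains the worst case of both remaining classes (Theorem 8). The bound stated by Gollapudi et al. is therefore unattainable, and Remark 11 identifies a step at which its proof fails. Even among instances that admit sublinear regret, the exponents of both $T$ and $|E|$ must be raised.

Linear regret leaves room for an approximation guarantee. With capacities at most $d$, the best possible factor for the potential is $2d/(d+1)$, and it is achieved by ignoring the potential and learning the social optimum (Theorem 9). The $T^{2/3}$ obstruction also appears in ordinary networks. One block of two-way streets with three travelers is enough. On a triangle with suitable capacities, it persists for arbitrarily large and arbitrarily fluctuating populations (Theorem 10).

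For a fixed demand, our problem is a linear partial monitoring game. The list of possible exponents of $T$ in such games is known (Bartók et al. (2014); Kirschner et al. (2020, 2023)). Our testing argument is the usual one for games in which information must be bought (Cesa-Bianchi et al. (2006)). We add to this theory in three respects.

(1) The general classification uses observability conditions on a decomposition of the parameter space. We obtain a criterion on the load of a single edge, and resolve it for o-d patterns and for two-way networks.

(2) The general upper bounds contain geometric constants of the game. Our $\sqrt T$ bound is linear in $|E|$ on every gradual instance and for every demand sequence, although such an instance need not have the structure of a single-commodity flow. The main tool is Lemma 5, which replaces a mixture of two routings by a mixture of tied optima that is no worse on any edge.

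(3) We determine the dependence on network size in the $T^{2/3}$ class. The exponent $4/3$ arises when informative routings share one long detour, and each use of the detour reveals only one of the missing slopes.

The positive result closest to ours is that of Cui et al. (2022). Their centralized algorithm has $\tilde O(\sqrt T)$ *Nash regret*, which sums the largest gains from unilateral deviations. Panageas et al. (2023) and Michou et al. (2026) study convergence to equilibrium under semi-bandit feedback. Any local minimum of the potential has zero Nash regret, whereas the benchmark of Gollapudi et al. is the global minimum. Our lower bounds concern the latter benchmark, and show that it is strictly harder to learn.

More broadly, minimizing a *known* potential reduces to minimum-cost flow when there is a common origin or destination (Fabrikant et al. (2004); Ackermann et al. (2008)). Kleer and Schäfer (2021) give polyhedral extensions, and Bilò et al. (2024) study approximation. Our dividing line between o-d patterns is the one that Fortune et al. (1980) found for the complexity of directed disjoint paths. Our switch construction adapts two devices from NP-hardness proofs: an even cycle with two perfect matchings, and the use of two commodities to control many paths (Even et al. (1976)). Our lower bounds hold for algorithms with unlimited computation.

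## 2. The Model

A network is a directed multigraph with edge set $E$ and integer capacities $1\le d_e\le d$, where $d\ge2$. An *o-d pattern* is a finite set $I$ of ordered pairs of distinct vertices. These vertices are the *terminals*. A demand $N=(N_i)_{i\in I}$ specifies the number of travelers of each pair, and $|N|\ge1$ is their total number.

A routing assigns to each traveler a simple directed path from her origin to her destination. It is feasible if the load $w_e$ of every edge is at most $d_e$. We write $\mathcal W(N)$ for the set of load vectors of feasible routings. An *instance* consists of a network, a pattern, and a nonempty set $\mathcal N$ of demands with $\mathcal W(N)\ne\emptyset$.

The mean travel time of edge $e$ at load $k$ is $\ell_e(k)=\theta_{e,0}+\theta_{e,1}k$. The unknown parameter lies in
$$\Theta=\{\theta:\ \theta_{e,0}>0,\ \theta_{e,1}>0,\ \ell_e(d_e)\le1\ \text{ for all } e\in E\}.$$
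In step $t\in[T]$, the platform sees a demand $N^t\in\mathcal N$ and chooses $w^t\in\mathcal W(N^t)$. Each traveler on edge $e$ reports $\ell_e(w_e^t)$ plus noise. The noise terms are i.i.d., centered, 1-sub-Gaussian, and independent of the demands.

For a weight $\xi\in[0,1]$, the objective at demand $N$ is
$$\Psi(w)=\frac{\xi}{|N|}S(w)+(1-\xi)\Phi(w),\qquad S(w)=\sum_{e}w_e\ell_e(w_e),\qquad \Phi(w)=\sum_e\sum_{j=1}^{w_e}\ell_e(j).$$
The case $\xi=1$ is socially optimal routing, and $\xi=0$ is equilibrium routing. We write $\Psi_\theta$ when the parameter matters, and $\Psi^t$ for the objective at $N^t$. The regret is
$$R(\xi)=\sum_{t=1}^T\Big(\Psi^t(w^t)-\min_{u\in\mathcal W(N^t)}\Psi^t(u)\Big).$$
The *minimax regret* $\mathcal R_T(\xi)$ of an instance is the infimum, over randomized algorithms, of the supremum of $\mathbb E R(\xi)$ over $\theta\in\Theta$, noise laws and demand sequences. All our lower bounds use standard Gaussian noise.

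**Remark 1** *Loads are integers, as the feedback rule and the definition of $\Phi$ require. Our lower bounds cover every algorithm that rounds a fractional solution to a feasible routing. They remain valid if the benchmark may use fractional routings, since this can only lower the benchmark.*

Put $\Xi=1-\xi+\xi/|N|\in(0,1]$ and $\kappa=\Xi+\xi/|N|$. Then $\Psi(w)=\sum_e\psi_e(w_e)$, where
$$\psi_e(k)=\Xi k\,\ell_e(k)-(1-\xi)\theta_{e,1}\binom k2=\Xi k\,\ell_e(1)+\kappa\,\theta_{e,1}\binom k2. \tag{1}$$
For positive parameters, $\psi_e$ vanishes at zero and is strictly increasing and strictly convex on the nonnegative integers. Since $\frac jk\ell_e(k)\le\ell_e(j)\le\ell_e(k)$ for $1\le j\le k$,
$$\frac{k+1}{2}\,\Xi\,\ell_e(k)\le\psi_e(k)\le k\,\Xi\,\ell_e(k)\qquad(k\ge1). \tag{2}$$
In particular, the regret of one step is at most $d|E|$.

**Definition 2** *Fix $\xi$. Edge $e$ **jumps** at demand $N$ if, for some positive $\theta$, the function $\Psi_\theta$ has minimizers $w,w'$ on $\mathcal W(N)$ with $w_e=0$ and $w'_e\ge2$. The jump is **rigid** if $\{u_e:u\in\mathcal W(N)\}$ has exactly two elements. An instance is **gradual** if no edge jumps at any $N\in\mathcal N$, **rigid** if it has a rigid jump at some $N\in\mathcal N$, and **abrupt** otherwise.*

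Scaling $\theta$ does not change the minimizers, so it is immaterial whether this definition requires $\theta\in\Theta$.

We call the capacities *slack* if $d_e\ge|N|$ for all $e\in E$ and $N\in\mathcal N$. An instance with slack capacities is never rigid. Indeed, one routing can be changed into another one traveler at a time, and each change alters each load by at most one.

## 3. Algorithm and Estimates

We first define the estimates used by the algorithm. Let $L=\log(2d|E|T^2)$. For $k\in[d_e]$, let $n_e^t(k)$ be the number of steps before $t$ in which edge $e$ had load $k$. Let $\bar c_e^t(k)$ be the average of the reports on $e$ in those steps. Define
$$r_e^t(k)=\sqrt{\frac{8L}{\max\{1,n_e^t(k)\}}},\qquad r_e^t(0)=0,\qquad \omega^t(u)=\sum_e r_e^t(u_e).$$
The estimate $\hat\theta^t$ is any point of $\Theta$ whose cost functions satisfy $|\hat\ell_e^t(k)-\bar c_e^t(k)|\le r_e^t(k)/2$ whenever $n_e^t(k)\ge1$. If there is no such point, it is an arbitrary point of $\Theta$. Hats denote quantities computed from $\hat\theta^t$, and we omit $t$ when the step is fixed. All lemmas are proved in Appendix A.

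**Lemma 3** *For every algorithm, with probability at least $1-1/T$,*
$$|\ell_e(k)-\hat\ell_e^t(k)|\le r_e^t(k)\qquad\text{for all } t\in[T],\ e\in E,\ k\in[d_e].$$
*Moreover, $\sum_{t=1}^T\omega^t(w^t)\le4\sqrt2\,|E|\sqrt{dLT}$ always holds.*

We call the event in Lemma 3 the *clean event*. Its complement contributes at most $d|E|$ to the expected regret.

Call two loads *comparable* unless one is zero and the other is at least two. The next lemma says that the cost difference between comparable loads can be estimated from those two loads alone.

**Lemma 4** *Let $D_e=\psi_e-\hat\psi_e$. On the clean event:*

*(i) If $a,b\le d_e$ are comparable, then $|D_e(a)-D_e(b)|\le d\,(r_e(a)+r_e(b))$.*

*(ii) If $k,k'\in[d_e]$ are distinct and $r_e(k),r_e(k')\le\epsilon$, then $|D_e(k)|\le d^2\epsilon$.*

The chosen routing and the optimal routing may have incomparable loads, even on a gradual instance. We will compare them through a mixture supplied by the following lemma.

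**Lemma 5** *Suppose that no edge jumps at $N$. Fix a positive $\theta$, vectors $w,w^*\in\mathcal W(N)$, and $s\in[0,1]$. There is a random vector $U\in\mathcal W(N)$ such that, for every edge $e$:*

*(i) $\mathbb E U_e\le(1-s)w_e+sw_e^*$;*

*(ii) $\mathbb E\psi_e(U_e)\le(1-s)\psi_e(w_e)+s\psi_e(w_e^*)$;*

*(iii) if $\Pr(U_e=0)>0$, then $U_e\le1$ almost surely.*

We use the algorithm below with two settings. On gradual instances it subtracts an exploration bonus, and on abrupt instances it uses forced exploration. It optimizes over $\mathcal W(N^t)$, and we make no claim about its running time.

**Algorithm 1** Routing with load-specific confidence radii

**Input:** bonus weight $\gamma\ge0$ and integer threshold $n_0\ge0$.

For $t=1,\dots,T$:

1. Observe $N^t$, and compute $\hat\theta^t$ and $\omega^t$.
2. If some $u\in\mathcal W(N^t)$ has an edge with $u_e\ge1$ and $n_e^t(u_e)<n_0$, set $w^t=u$.
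3. Otherwise, let $w^t$ minimize $\hat\Psi^t(u)-\gamma\,\omega^t(u)$ over $\mathcal W(N^t)$.
4. Use a routing with loads $w^t$, and record the reports.

## 4. Regret Analysis

Our lower bounds rotate a cost function about an observed point. To *tilt* edge $e$ around load $k$ by $\tau$ is to replace $\ell_e(j)$ by $\ell_e(j)+\tau(k-j)$. The feedback at loads $0$ and $k$ does not change, but by (1), the value $\psi_e(k)$ increases by $(1-\xi)\binom k2\tau$.

**Lemma 6** *Let $\theta^+$ and $\theta^-$ be obtained from one parameter by tilting $e$ around $k\in[d_e]$ by $+\delta$ and $-\delta$, where $\delta>0$. Suppose that the noise is standard Gaussian and that the demands have the same law under both parameters. Let $Y^+$, $Y^-$ and $X$ count the steps in which the load of $e$ is $k$, zero, and neither, respectively. For every algorithm and all $0\le\Delta\le\Gamma$,*
$$\mathbb E_+[\Delta Y^++\Gamma X]+\mathbb E_-[\Delta Y^-+\Gamma X]\ \ge\ \min\Big\{\frac{\Delta T}2,\ \frac{\Gamma}{4d_e^3\delta^2}\Big\}.$$

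The following theorem classifies all instances.

**Theorem 7** *Fix an instance and $\xi\in[0,1)$. There is a constant $c>0$, depending only on the instance and $\xi$, such that for all $T\ge1$:*

*(a) If the instance is gradual, then $\mathcal R_T(\xi)\le24\,d^{5/2}|E|\sqrt{LT}$.*

*(b) If it is abrupt, then $c\,T^{2/3}\le\mathcal R_T(\xi)\le6\,d^2|E|^{4/3}T^{2/3}L^{1/3}$.*

*(c) If it is rigid, then $c\,T\le\mathcal R_T(\xi)\le d|E|T$.*

Thus $\tilde O(\sqrt T)$ regret is possible exactly on gradual instances, and sublinear regret is possible exactly on instances that are not rigid.

The order $|E|\sqrt T$ in (a) cannot be improved. A single traveler on a chain of $|E|/2$ pairs of parallel edges faces that many independent two-armed bandits, each with regret $\Omega(\sqrt T)$ (Lattimore and Szepesvári (2020)). Section 5 shows that the powers of $|E|$ in (b) and (c) are also tight.

**Proof of Theorem 7.**

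*Upper bound in (a).* Run Algorithm 1 with $\gamma=d$ and $n_0=0$, and assume the clean event. Fix a step. Let $w$ be the chosen vector, let $w^*$ minimize $\Psi$, and take $U$ from Lemma 5 with the true parameter and $s=1/(2d)\le1/4$. Within this step, expectations refer only to $U$. We claim that every edge satisfies
$$\mathbb E\hat\psi_e(U_e)-\hat\psi_e(w_e)\le s\big(\psi_e(w_e^*)-\psi_e(w_e)\big)+d\big(r_e(w_e)+\mathbb E r_e(U_e)\big). \tag{3}$$

If $U_e$ and $w_e$ are almost surely comparable, (3) follows from Lemma 4(i) and Lemma 5(ii). This is always the case when $w_e=1$. It is also the case when $w_e=0$. Then $\mathbb EU_e\le sd=1/2$, so $\Pr(U_e=0)>0$, and Lemma 5(iii) gives $U_e\le1$.

In the remaining case, $k:=w_e\ge2$ and $\Pr(U_e=0)>0$. Again $U_e\le1$ almost surely. Convexity gives $\hat\psi_e(1)\le\hat\psi_e(k)/2$. By (2) and the clean event,
$$\mathbb E\hat\psi_e(U_e)-\hat\psi_e(k)\le-\tfrac12\hat\psi_e(k)\le-\tfrac14\Xi k\,\hat\ell_e(k)\le-\tfrac14\psi_e(k)+d\,r_e(k).$$
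This implies (3), because $s\le1/4$ and $\psi_e(w_e^*)\ge0$.

Now combine the choice of $w$ with the sum of (3) over all edges:
$$d\big(\mathbb E\omega(U)-\omega(w)\big)\le\mathbb E\hat\Psi(U)-\hat\Psi(w)\le-s\big(\Psi(w)-\Psi(w^*)\big)+d\big(\omega(w)+\mathbb E\omega(U)\big).$$
The terms $\mathbb E\omega(U)$ cancel, leaving $\Psi(w)-\Psi(w^*)\le4d^2\omega(w)$. By Lemma 3, the expected regret is at most $16\sqrt2\,d^{5/2}|E|\sqrt{LT}+d|E|$. This proves (a).

*Upper bound in (b).* If $T<|E|$, the trivial bound $d|E|T$ suffices. Otherwise take $\gamma=0$ and
$$n_0=\lceil(T/|E|)^{2/3}L^{1/3}\rceil\le2(T/|E|)^{2/3}L^{1/3}.$$
Line 2 selects the routing in at most $d|E|n_0$ steps. In any other step, every load that is feasible for the current demand has radius at most $\epsilon=\sqrt{8L/n_0}$. Since $w$ then minimizes $\hat\Psi$,
$$\Psi(w)-\Psi(w^*)\le\sum_e\big(D_e(w_e)-D_e(w_e^*)\big).$$

Assume the clean event. If $w_e$ and $w_e^*$ are comparable, the term for $e$ is at most $2d\epsilon\le d^2\epsilon$. Otherwise $\{w_e,w_e^*\}=\{0,k\}$ for some $k\ge2$. We claim that $e$ has a third feasible load. If not, consider the continuous function
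$$\vartheta\ \mapsto\ \min_{u\in\mathcal W(N):\,u_e=k}\Psi_\vartheta(u)-\min_{u\in\mathcal W(N):\,u_e=0}\Psi_\vartheta(u).$$
It is nonnegative at one of $\theta,\hat\theta$ and nonpositive at the other. It therefore vanishes at a positive parameter on the segment between them. This is a rigid jump, contrary to assumption. Hence Lemma 4(ii) applies, and the term for $e$ is again at most $d^2\epsilon$.

The expected regret is at most
$$d^2|E|^2n_0+d^2|E|T\sqrt{8L/n_0}+d|E|\le(2+\sqrt8+1)\,d^2|E|^{4/3}T^{2/3}L^{1/3}.$$

*Lower bounds in (b) and (c).* Suppose that $e$ jumps at $N$, choosing a rigid jump in case (c). Use demand $N$ in every step. Let $\theta$ witness the jump, and let $k\ge2$ be the largest load of $e$ among the minimizers.

By (1), the map $\theta_e\mapsto\psi_e$ is a linear bijection from $\mathbb R^2$ onto the polynomials of degree at most two that vanish at zero. We can therefore perturb $\theta_e$ so that $\psi_e(j)$ increases by $\eta j(k-j)$. For small $\eta>0$ the parameter stays positive, and the loads of $e$ among the minimizers become exactly $0$ and $k$. Scale this parameter into the interior of $\Theta$.

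Since $\mathcal W(N)$ is finite, there is $\Gamma>0$ such that every $u$ with $u_e\notin\{0,k\}$ is suboptimal by at least $2\Gamma$. Tilt $e$ around $k$ by $\pm\delta$, and put $\Delta=(1-\xi)\binom k2\delta$. There is $\delta_0>0$ such that, for all $\delta\le\delta_0$, both $\theta^\pm$ lie in $\Theta$, we have $\Delta\le\Gamma$, and those vectors $u$ remain suboptimal by at least $\Gamma$.

Under $\theta^+$, every vector with $u_e=k$ is suboptimal by at least $\Delta$. Under $\theta^-$, the same holds for every vector with $u_e=0$. Lemma 6 gives
$$\mathcal R_T(\xi)\ge\frac12\min\Big\{\frac{\Delta T}2,\ \frac\Gamma{4d^3\delta^2}\Big\}.$$
Taking $\delta=\delta_0T^{-1/3}$ proves (b). For a rigid jump $X=0$ always, so Lemma 6 may be applied with arbitrarily large $\Gamma$. Taking $\delta=\delta_0$ proves (c). □

## 5. Analysis of Demand Patterns and Road Networks

Call a pattern a *star* if all its pairs have the same origin or all have the same destination.

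**Theorem 8** *Let $\xi\in[0,1)$. Every instance whose pattern is a star is gradual. For every other pattern $I$ and every $M\ge1$, there are instances with pattern $I$ and a single demand, positive for every pair, of the following kinds.*

*(i) A rigid instance with capacities at most $2$ and at most $25M+|I|$ edges, for which*
$$\mathcal R_T(\xi)\ge\frac{1-\xi}{128}\,MT\qquad\text{for all }T.$$

*(ii) An abrupt instance with capacities at most $2$ and at most $27M+|I|+18$ edges, for which*
$$\mathcal R_T(\xi)\ge\frac{1-\xi}{128}\min\{MT,\ M^{4/3}T^{2/3}\}\qquad\text{for all }T.$$

*(iii) An abrupt instance with slack capacities.*

**Proof of Theorem 8.**

*Stars.* We use the standard exchange argument for convex-cost flows. Suppose that $w,w'$ are minimizers with $w_e=0$ and $w'_e\ge2$. The vector $w'-w$ is an integer circulation. Its cycle decomposition contains a circulation $h\in\{0,\pm1\}^E$ with $h_e=1$, such that $h_f(w'_f-w_f)>0$ whenever $h_f\ne0$.

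Both $w+h$ and $w'-h$ lie coordinatewise between $w$ and $w'$, and have the same net supplies as $w$. Since there is only one origin or only one destination, each decomposes into a routing of the demand and some directed cycles. Deleting the cycles cannot increase $\Psi$, so each has value at least the minimum. However, convexity on every edge and strict convexity on $e$ give
$$\Psi(w+h)+\Psi(w'-h)<\Psi(w)+\Psi(w'), \tag{4}$$
a contradiction.

*The switch.* Suppose that $I$ is not a star. Then it has two pairs that differ in both origin and destination. To see this, take two pairs with different origins. If they share a destination, any pair with another destination differs in origin from one of them. Call the two pairs obtained *red*, $(o_R,z_R)$, and *blue*, $(o_B,z_B)$. We allow $z_R=o_B$ and $z_B=o_R$.

A *switch of order $k\ge2$* has new vertices $a_j,b_j,b'_j$ for $j\in\mathbb Z_{2k}$, and one further new vertex $v$. Its $12k+1$ edges are:

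- the *entries* $o_R\to a_j$ for odd $j$, and $o_B\to a_j$ for even $j$;
- the edges $a_j\to b_j$ and $a_j\to b_{j+1}$ for all $j$;
- the *slots* $b_j\to b'_j$ for all $j$;
- the edges $b'_j\to z_R$ for all $j$;
- the edges $b'_j\to z_B$ for even $j$, and $b'_j\to v$ for odd $j$;
- the *bridge* $v\to z_B$.

The bridge has capacity $k$, and all other edges have capacity one.

Let $G_{k,M}$ consist of $M$ switches that share only the terminals, together with a direct edge of capacity one for each remaining pair of $I$. The demand has $kM$ red travelers, $kM$ blue travelers, and one traveler of each remaining pair.

Call an edge a *departure edge* if its tail is a terminal. There are exactly as many departure edges as travelers, and every traveler needs one. In a feasible routing, each traveler therefore uses exactly one, and all are used. Consequently no route passes through a terminal. Each direct edge is then a complete route, and is taken by the traveler of its own pair. The odd entries are taken by red travelers and the even entries by blue travelers.

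Within a switch, the traveler at $a_j$ must take slot $j$ or slot $j+1$, and no slot can be shared. An even cycle has exactly two perfect matchings, so the switch has two states.

- In state *off*, each $a_j$ uses slot $j$. The blue travelers leave directly, and the bridge is empty.
- In state *on*, each $a_j$ uses slot $j+1$. All $k$ blue travelers cross the bridge.

*Part (i).* Use $G_{2,M}$, and first give every edge the parameter $(1/8,1/8)$. Each state of a switch uses sixteen edges of capacity one. State on also pays the bridge cost, which we denote by $\beta$. By (2), $\beta\le3\Xi/4$. In every switch, increase the intercepts of the two edges $b'_j\to z_B$ by $\beta/(2\Xi)$. Both states now cost $4\Xi+\beta\le5\Xi$, so every bridge has a rigid jump.

For $\sigma\in\{+,-\}^M$ and $0<\delta\le1/32$, obtain $\theta^\sigma\in\Theta$ by tilting bridge $m$ around $2$ by $\sigma_m\delta$. Put $\Delta=(1-\xi)\delta$, and let $Y_m^\pm,X_m$ be the counts of Lemma 6 for bridge $m$. Every switch in its worse state costs $\Delta$, and $X_m=0$. Thus, under $\theta^\sigma$ and for every $\Gamma\ge\Delta$,
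$$R(\xi)\ge\sum_{m=1}^M\big(\Delta Y_m^{\sigma_m}+\Gamma X_m\big). \tag{5}$$
Average over $\sigma$. For the $m$th term, pair the sign vectors that differ only in coordinate $m$, and apply Lemma 6. This gives
$$\mathcal R_T(\xi)\ge\frac M2\min\Big\{\frac{\Delta T}{2},\ \frac{\Gamma}{32\delta^2}\Big\}. \tag{6}$$
Taking $\delta=1/32$ and $\Gamma$ large proves (i).

*Part (ii).* Add to $G_{2,M}$ a *detour*, which is a path of $M+20$ edges from a new vertex $p$ to $z_R$. Also add an edge $a_1\to p$ from each switch. All new edges have capacity one and parameter $(1/8,1/8)$. The departure edges have not changed. Hence every switch is on or off, except that at most one switch may lose its red traveler at $a_1$ to the detour.

In that switch, the travelers at $a_0,a_2,a_3$ can take slots $1,2,3$, which puts load one on the bridge. Only bridges have capacity two, so the instance is not rigid.

Use the parameters $\theta^\sigma$ from part (i). The detour costs $\Xi(M+20)/4$. The switch that loses a traveler saves at most $5\Xi$ relative to its better state. The net loss is at least
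$$\Xi M/4\ \ge\ \Gamma:=(1-\xi)M/4\ \ge\ \Delta.$$
This also holds without tilts. In that case the states on and off remain optimal, so the instance is abrupt.

In any step, the switch that loses a traveler contributes at most $\Gamma$ to the right side of (5), and the other switches contribute as before. Thus (5) and (6) hold with this $\Gamma$. Choose $\delta=\frac1{32}\min\{1,(M/T)^{1/3}\}$. Since $\delta^3\le M/(64T)$, the first term in (6) is the smaller. The resulting bound is $(1-\xi)M\delta T/4$, as required.

*Part (iii).* Take $G_{2,1}$ with the untilted parameter from part (i). Raise all capacities to the number $n=|I|+2$ of travelers. Multiply the parameters of the departure edges by $\Lambda^2$, and those of the slots by $\Lambda$.

The $n$ departure edges have a common function $\psi$ and total load at least $n$. We have $\psi(j)\ge j\psi(1)$, with equality only for $j\le1$. Their total cost is therefore minimized exactly when each has load one. Given this, the four red and blue travelers each use one slot, and the total cost of the slots is minimized exactly when each has load one.

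There are finitely many routings. For large $\Lambda$, the minimizers are therefore the states on and off, which still tie. The bridge jumps, and slack capacities exclude rigid jumps. □

We next determine how closely the potential can be minimized when sublinear regret is out of reach.

**Theorem 9** *Let $\xi=0$ and $d\ge2$. On every instance with capacities at most $d$, some algorithm guarantees, for all $\theta\in\Theta$ and all demand sequences,*
$$\mathbb E\sum_{t=1}^T\Phi(w^t)\le\frac{2d}{d+1}\sum_{t=1}^T\min_{\mathcal W(N^t)}\Phi+13\,d^{3/2}|E|\sqrt{LT}.$$
*Conversely, let $\rho<2d/(d+1)$, and let $I$ be a pattern that is not a star. There is an instance with pattern $I$, capacities at most $d$ and a single demand such that, for every algorithm and every $T$, some $\theta\in\Theta$ gives $\mathbb E\sum_t\Phi(w^t)\ge\rho\,T\min\Phi$.*

**Proof of Theorem 9.** For the upper bound, choose $w$ in each step to minimize $\hat S(u)-d\,\omega(u)$. On the clean event, $|S(u)-\hat S(u)|\le d\,\omega(u)$ for every $u$. If $w^*$ minimizes $\Phi$, then (2) gives
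$$\Phi(w)\le S(w)\le S(w^*)+2d\,\omega(w)\le\frac{2d}{d+1}\Phi(w^*)+2d\,\omega(w).$$
Summing and applying Lemma 3 proves the first claim.

For the converse, start from $G_{d,M}$ with $M\ge2$. In every switch, redirect the edge $b'_0\to z_B$ to a common new vertex $g$. Join $g$ to $z_B$ by $M-1$ parallel edges of capacity one. Each switch is still on or off, and it sends a traveler through $g$ exactly when it is off. Thus the feasible configurations are those with at least one switch on.

For $m\in[M]$ and small $\epsilon>0$, define $\theta^m$ as follows. Bridge $m$ has cost function $\epsilon+(1-\epsilon)j/d$. The other bridges have cost function $1-\epsilon+\epsilon j/d$. All remaining edges have parameter $(\epsilon,\epsilon)$.

Every bridge has mean travel time one at its only positive feasible load. The law of the feedback therefore does not depend on $m$. If $m$ is uniform, then in each step the first switch that is on differs from $m$ with probability $1-1/M$. Hence
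$$\mathbb E\Phi(w^t)\ge(1-1/M)(1-\epsilon)d.$$
Turning on only switch $m$ gives potential at most $(d+1)/2+d\epsilon+2|E|\epsilon$. The ratio of these bounds exceeds $\rho$ if we take $M$ large and then $\epsilon$ small. □

Finally, we fix the network and vary the travelers. A network is *two-way* if it has an edge from $v$ to $u$ whenever it has one from $u$ to $v$. Each edge has its own cost function. The *underlying graph* is obtained by ignoring directions and multiplicities.

**Theorem 10** *Consider a two-way network with capacities at least two, and let $\xi\in[0,1)$.*

*(i) If the underlying graph is a forest, every instance on the network is gradual.*

*(ii) Otherwise, there are three o-d pairs, with one traveler each, for which $\mathcal R_T(\xi)=\Omega(T^{2/3})$.*

*(iii) Take the two-way triangle with clockwise capacities $2$ and counterclockwise capacities $n\ge2$. Let the o-d pairs be the endpoints of the three counterclockwise edges. For every demand process with $1\le N_i^t\le n$, every algorithm and every $T$, some $\theta\in\Theta$ gives $\mathbb ER(0)\ge T^{2/3}/300$.*

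**Proof of Theorem 10.** *(i)* Every traveler has a fixed sequence of vertices. Each bundle of parallel edges therefore has a fixed total load, which can be distributed freely within the capacities. Suppose that two minimizers have $w_e=0$ and $w'_e\ge2$. Another edge $f$ in the same bundle has $w_f>w'_f$. Then (4), with $h=\mathbf 1_e-\mathbf 1_f$, gives a contradiction.

*(ii)* Choose a cycle of the underlying graph, and one edge in each direction along each of its links. Give all other edges intercepts so large that no minimizer uses them. Let $A,B,C$ be vertices of the cycle in clockwise order. The three pairs are $(C,B)$, $(A,C)$ and $(B,A)$.

Let $x_i$ be the number of travelers of pair $i$ who go clockwise. The clockwise segments $AB$, $BC$ and $CA$ have loads $x_1+x_2$, $x_2+x_3$ and $x_1+x_3$. The three counterclockwise routes are edge-disjoint.

Give the clockwise segments total slopes $1,4,4$, respectively, and total intercept $1$ each. Choose the counterclockwise parameters so that a lone traveler of pair $1$, $2$ or $3$ adds respectively $2\kappa$, $2\kappa$ or $3\kappa$ more to $\Psi$ by going counterclockwise than by going clockwise. By (1), up to an additive constant, $\Psi/\kappa$ equals
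$$\binom{x_1+x_2}2+4\binom{x_2+x_3}2+4\binom{x_1+x_3}2-2x_1-2x_2-3x_3=f(x)-4,$$
where
$$f(x)=2(x_1+x_3-1)^2+2(x_2+x_3-1)^2+x_3+\binom{x_1+x_2}2.$$
On nonnegative integer vectors, both squares vanish only at $(1,1,0)$ and $(0,0,1)$. At these points $f=1$, and at all others $f\ge2$. The two minimizers put loads $2$ and $0$ on the segment $AB$. Its edges jump, and Theorem 7 applies.

*(iii)* Use the construction from (ii) with $\xi=0$. For the moment, give the counterclockwise edges slope zero and intercepts $9,9,13$. Divide all parameters by $16$. For every demand, $\Phi$ then equals $f(x)/16$ plus a term that depends only on the demand. Both minimizers of $f$ are always feasible.

Tilt $AB$ around $2$ by $\pm\delta$, where $\delta=T^{-1/3}/64$. Its contribution to $\Phi$ changes by $\pm\delta$ at both positive loads. Load $2$ under $\theta^+$ and load $0$ under $\theta^-$ incur regret at least $\Delta=\delta$. Load $1$ incurs regret at least $\Gamma=1/16$ under both parameters.

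Now give the counterclockwise edges a small slope $\epsilon>0$, so that $\theta^\pm\in\Theta$. This changes the regret of any routing by at most $3n^2\epsilon$. By Lemma 6, one of the two parameters gives expected regret at least
$$\frac12\min\Big\{\frac{\delta T}2,\ \frac1{512\delta^2}\Big\}-3n^2\epsilon T=\frac{T^{2/3}}{256}-3n^2\epsilon T.$$
Choose $\epsilon$ small enough. □

**Remark 11** *Theorem 6 of Gollapudi et al. (2023) is stated with failure probability $|E|/T$, and its constants are bounded on $\Theta$. It would imply $\mathcal R_T(\xi)=O(\sqrt T\log T)$ on every fixed instance, which Theorem 8 rules out for every $\xi<1$. Their proof relies on the bound $\upsilon_e^t\le6\sqrt{d_e}$ in their Lemma 4, which compares a confidence rectangle with an ellipse. That bound is derived from $\nu_e^t,\eta_e^t\ge\lambda_et$, whereas their equation (7) adds the regularizer $\lambda_e$ only once. If an edge has load one in every step, their definitions give $\upsilon_e^t=2+2(t-1)/\lambda_e$, which is unbounded.*

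## 6. Concluding Remarks

For indivisible travelers and any positive weight on the potential, $\tilde O(\sqrt T)$ regret is attainable exactly when no edge can be empty in one optimal routing and shared in another. A common origin or destination guarantees this on every network, and no other o-d pattern does. For constant capacities, our worst-case bounds match in both $|E|$ and $T$ up to logarithms.

We have not optimized the dependence of the regret on $d$ or $\xi$, and our results do not address divisible traffic. We also leave open whether the bound for gradual instances can be attained in polynomial time, given an oracle for the routing problem with known costs.

## References

Heiner Ackermann, Heiko Röglin, and Berthold Vöcking. On the impact of combinatorial structure on congestion games. *Journal of the ACM*, 55(6), 2008.

Gábor Bartók, Dean Foster, Dávid Pál, Alexander Rakhlin, and Csaba Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 39(4):967–997, 2014.

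Vittorio Bilò, Angelo Fanelli, Laurent Gourvès, Christos Tsoufis, and Cosimo Vinci. Minimizing Rosenthal's potential in monotone congestion games. arXiv:2408.11489, 2024.

Nicolò Cesa-Bianchi, Gábor Lugosi, and Gilles Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 31(3):562–580, 2006.

Qiwen Cui, Zhihan Xiong, Maryam Fazel, and Simon S. Du. Learning in congestion games with bandit feedback. In *Advances in Neural Information Processing Systems*, 2022.

Shimon Even, Alon Itai, and Adi Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4):691–703, 1976.

Alex Fabrikant, Christos Papadimitriou, and Kunal Talwar. The complexity of pure Nash equilibria. In *ACM Symposium on Theory of Computing*, pages 604–612, 2004.

Steven Fortune, John Hopcroft, and James Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2):111–121, 1980.

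Sreenivas Gollapudi, Kostas Kollias, Chinmay Maheshwari, and Manxi Wu. Online learning for traffic navigation in congested networks. In *Algorithmic Learning Theory*, PMLR 201:642–662, 2023.

Johannes Kirschner, Tor Lattimore, and Andreas Krause. Information directed sampling for linear partial monitoring. In *Conference on Learning Theory*, 2020.

Johannes Kirschner, Tor Lattimore, and Andreas Krause. Linear partial monitoring for sequential decision making: algorithms, regret bounds and applications. *Journal of Machine Learning Research*, 24, 2023.

Pieter Kleer and Guido Schäfer. Computation and efficiency of potential function minimizers of combinatorial congestion games. *Mathematical Programming*, 190:523–560, 2021.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Katerina Michou, Marina Kontalexi, and Dimitris Fotakis. Last-iterate equilibrium learning in symmetric congestion games under semi-bandit feedback. arXiv:2611.34861, 2026.

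Ioannis Panageas, Stratis Skoulakis, Luca Viano, Xiao Wang, and Volkan Cevher. Semi bandit dynamics in congestion games: convergence to Nash equilibrium and no-regret guarantees. In *International Conference on Machine Learning*, 2023.

Robert W. Rosenthal. A class of games possessing pure-strategy Nash equilibria. *International Journal of Game Theory*, 2:65–67, 1973.

## Appendix A. Proof of Lemmas

**Proof of Lemma 3.** Draw the noise in advance, with a separate i.i.d. sequence for each pair $(e,k)$. For fixed $n\in[T]$, the average of the first $kn$ terms exceeds $\sqrt{2L/n}$ in absolute value with probability at most $2e^{-L}$. A union bound over $(e,k,n)$ gives failure probability at most $2d|E|Te^{-L}=1/T$.

Outside this event, the true parameter satisfies the constraints that define $\hat\theta^t$. The triangle inequality gives the claim whenever $n_e^t(k)\ge1$. If $n_e^t(k)=0$, both cost values lie in $[0,1]$, and $r_e^t(k)\ge1$.

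For the second claim, suppose that $e$ has load $k$ in $m_k$ steps. Since $\sum_{n=0}^{m-1}\max\{1,n\}^{-1/2}\le2\sqrt m$ and $\sum_km_k\le T$,
$$\sum_{t=1}^Tr_e^t(w_e^t)\le2\sqrt{8L}\sum_{k=1}^{d_e}\sqrt{m_k}\le4\sqrt2\,\sqrt{dLT}.$$
Sum over the edges. □

**Proof of Lemma 4.** The function $g=\ell_e-\hat\ell_e$ is affine.

(i) The case $a=b$ is trivial. If $\{a,b\}=\{0,1\}$, the left side is $\Xi|g(1)|\le r_e(1)$. Otherwise we may assume $1\le a<b$, and then
$$D_e(b)-D_e(a)=\frac\xi{|N|}\big(b\,g(b)-a\,g(a)\big)+(1-\xi)\sum_{j=a+1}^bg(j).$$
The first term is at most $\xi d\,(r_e(a)+r_e(b))$ in absolute value. Since $g$ is affine, $|g(j)|\le\max\{r_e(a),r_e(b)\}$ for $a\le j\le b$. The second term is therefore at most $(1-\xi)d\,(r_e(a)+r_e(b))$ in absolute value.

(ii) Since $|k-k'|\ge1$, the slope of $g$ is at most $2\epsilon$ in absolute value. By the first expression in (1), $|D_e(k)|\le k\epsilon+2\epsilon\binom k2=k^2\epsilon$. □

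**Proof of Lemma 5.** Minimize $\mathbb E\Psi(U)$ over all distributions on $\mathcal W(N)$ that satisfy (i) and (ii) for every edge. This is a finite linear program. It is feasible, since we may put mass $1-s$ on $w$ and mass $s$ on $w^*$. Let $U$ have an optimal distribution.

By linear programming duality, there are multipliers $\lambda_e\ge0$ for (i) and $\mu_e\ge0$ for (ii) such that this distribution minimizes the Lagrangian over all distributions on $\mathcal W(N)$. Every vector in its support therefore minimizes
$$u\ \mapsto\ \sum_e\big((1+\mu_e)\psi_e(u_e)+\lambda_eu_e\big)$$
over $\mathcal W(N)$. By (1), this function is $\Psi_{\theta'}$ for the positive parameter
$$\theta'_e=(1+\mu_e)\theta_e+(\lambda_e/\Xi,\ 0).$$
Since no edge jumps at $N$, the support cannot contain both a vector with $u_e=0$ and a vector with $u_e\ge2$. This proves (iii). □

**Proof of Lemma 6.** Let $P_\pm$ be the laws of the full history. A step with load $j$ on $e$ yields $j$ independent Gaussian reports whose means differ by $2\delta(k-j)$ under the two parameters. All other conditional laws agree. The chain rule gives
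$$\mathrm{KL}(P_+\|P_-)=2\delta^2\,\mathbb E_+\sum_{t=1}^Tw_e^t(k-w_e^t)^2\le2d_e^3\delta^2\,\mathbb E_+X.$$
If $\mathbb E_+X\ge1/(4d_e^3\delta^2)$, the claim follows from the term $\Gamma\,\mathbb E_+X$.

Otherwise the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\mathbb E_-Y^+\le\mathbb E_+Y^++T/2$. Since $\Gamma\ge\Delta$ and $Y^++Y^-+X=T$, the left side of the claimed inequality is at least
$$\Delta\,\mathbb E_+Y^++\Delta\,(T-\mathbb E_-Y^+)\ge\Delta T/2.\qquad\square$$
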